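# Two view learning: the SVM-2K bound by a single induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalisation bound for SVM-2K controls the error of a two view classifier by its slack variables and an empirical Rademacher complexity. Bounds of this type are normally assembled from three separate results: concentration, symmetrisation and contraction. This paper proves the bound, with no loss in the constants, from one elementary identity and one induction over the sample. The proof uses no martingale, ghost sample or union bound, and quotes nothing beyond the inequalities of Jensen and Markov. We also show that the disagreement constraint defining the function class must refer to the underlying distribution, since the bound is false with the constraint on the training sample.

## 1 Introduction

When each example comes with two representations, a learner can train a classifier on each and require the two to agree. Farquhar, Hardoon, Meng, Shawe-Taylor and Szedmak [3] built this requirement into the Support Vector Machine and called the result SVM-2K. Their main theorem, Theorem 3 of [3], bounds the error in terms of the Rademacher complexity of the classifiers whose two views nearly agree.

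For the proof they refer to the standard theory of margin bounds [2, 6]. Sun [15] writes out such a proof for a related two view method, with an extra factor of two on the complexity. The shortest route we know to the constants of [3] is the textbook one [11], which has three parts.

1. McDiarmid's inequality [9], proved by a martingale argument and Hoeffding's lemma [5], compares the largest deviation and the empirical complexity with their means.
2. A ghost sample and a random exchange of examples compare the two means.
3. The contraction inequality [7], proved by another induction [10], removes the loss function.

Recent expositions and formalisations still rest on McDiarmid's inequality and symmetrisation [1, 14].

We show that the induction in the third part can do the work of all three. Its key identity also symmetrises a single example in one line. Running the induction inside an exponential then gives the tail bound directly, so the expected complexity never appears.

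The identity and the induction are those of Meir and Zhang [10]; see also Maurer [8]. Replacing one term at a time goes back to Lindeberg, and symmetrising one example at a time is familiar in online learning [12]. Our exponential estimate is a crude form of Hoeffding's lemma, applied to a bounded difference as in [9]. The contribution is the interpolation (3) below, which lets these ideas act in one step and which we have not seen elsewhere.

The statement needs one clarification, because [3] describes its function class in two inequivalent ways. Section 4.1 there constrains the disagreement on the training sample. Section 4.2, which evaluates the complexity in the theorem, constrains the expected disagreement and lets the weights range over the feature spaces. We prove the theorem for the second class, with its parameters fixed in advance, as the standard argument also requires. For the first class we show that the statement is false.

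Section 2 recalls the algorithm. Section 3 proves a general bound, and Section 3.1 applies it to SVM-2K. The counterexample in Section 3.2 is independent of the proof.

## 2 SVM-2K Algorithm

Let $\phi_A,\phi_B$ be feature maps with kernels $\kappa_A,\kappa_B$. A pair of affine functions

$$f_A(x)=\langle \mathbf w_A,\phi_A(x)\rangle+b_A,\qquad f_B(x)=\langle \mathbf w_B,\phi_B(x)\rangle+b_B$$

predicts with the sign of $f=0.5(f_A+f_B)$. Given examples $z_i=(x_i,y_i)$, $1\le i\le\ell$, with $y_i\in\{\pm1\}$, the slack variables of the pair are

$$\xi_i^A=(1-y_if_A(x_i))_+,\qquad \xi_i^B=(1-y_if_B(x_i))_+,\qquad \eta_i=(|f_A(x_i)-f_B(x_i)|-\epsilon)_+,$$

where $t_+=\max(t,0)$ and $\epsilon\ge0$. For positive constants $C^A,C^B,C^\eta$, SVM-2K chooses a pair minimising

$$\tfrac12\|\mathbf w_A\|^2+\tfrac12\|\mathbf w_B\|^2+\sum_{i=1}^\ell\left(C^A\xi_i^A+C^B\xi_i^B+C^\eta\eta_i\right).$$

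## 3 Background theory

Throughout, $z_1,\dots,z_\ell$ are drawn independently from a distribution $\mathcal D$, and $\sigma_1,\dots,\sigma_\ell$ are independent uniform signs. We write $\mathbb E_z$ for the expectation over one example $z=(x,y)\sim\mathcal D$ and $\mathbb E_\sigma$ for the average over signs.

**Definition 1.** *The empirical Rademacher complexity of a class $\mathcal F$ of real functions is*

$$\hat R_\ell(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\left|\frac2\ell\sum_{i=1}^\ell\sigma_if(x_i)\right|.$$

Fix a nonempty class $\mathcal F$ with $\sup_{f\in\mathcal F}|f(x)|<\infty$ for each $x$. As usual, suprema are taken to be measurable. This is automatic for kernel classes in separable feature spaces, since every expression we maximise is continuous in the weights and thresholds.

We regard the prediction, the clipped margin and its mean as bounded functions on $\mathcal F$:

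$$p_z(f)=f(x),\qquad c_z(f)=\min\{1,(yf(x))_+\},\qquad \mu(f)=\mathbb E_z\,c_z(f).$$

An unmarked supremum is over $\mathcal F$. For bounded functions $a,u$ on $\mathcal F$ and a single sign $\sigma$, put $Q(a,u)=\mathbb E_\sigma\sup(a+2\sigma u)$. Writing out the two values of the sign gives

$$Q(a,u)=\sup\left(\frac a2+u\right)+\sup\left(\frac a2-u\right)=\sup_{f,g\in\mathcal F}\left[\frac{a(f)+a(g)}2+|u(f)-u(g)|\right].\tag{1}$$

The absolute value may be inserted because $f$ and $g$ can be exchanged.

**Lemma 1.** *For every bounded function $a$ on $\mathcal F$,*

(i) $\ \sup a\le Q(a,c_z)\le\sup a+1$,

(ii) $\ Q(a,c_z)\le Q(a,p_z)$,

(iii) $\ \mathbb E_z\sup(a+c_z-\mu)\le\mathbb E_z\,Q(a,c_z)$.

*Proof.* Parts (i) and (ii) follow from the last expression in (1), since $|c_z(f)-c_z(g)|\le\min\{1,|p_z(f)-p_z(g)|\}$. For (iii), split $a$ into halves:

$$\sup(a+c_z-\mu)\le\sup\left(\frac a2+c_z\right)+\sup\left(\frac a2-\mu\right).$$

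The last term is at most $\mathbb E_z\sup(a/2-c_z)$. Take expectations and use the middle expression in (1). ∎

**Theorem 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\frac1\ell\sum_{i=1}^\ell c_{z_i}(f)-\mu(f)\le\hat R_\ell(\mathcal F)+2\sqrt{\frac{\ln(1/\delta)}\ell}.\tag{2}$$

*Proof.* Let $\lambda=\sqrt{\ln(1/\delta)/\ell}$. The left side of (2) is at most 1, so we may assume $\lambda\le1$. For $0\le k\le\ell$ define

$$W_k=\mathbb E_\sigma\left[\sup\Big(\sum_{i\le k}(c_{z_i}-\mu)+2\sum_{i>k}\sigma_ic_{z_i}\Big)-\sup\Big(2\sum_{i\le k}\sigma_ip_{z_i}+2\sum_{i>k}\sigma_ic_{z_i}\Big)\right].\tag{3}$$

Then $W_0=0$, and (2) holds for all $f$ whenever $W_\ell\le2\lambda\ell$.

Fix $k\ge1$ and all examples except $z=z_k$. Let $a$ and $a'$ be the two functions maximised in (3), with their $k$th terms deleted. Neither depends on $z$ or $\sigma_k$. Averaging over $\sigma_k$ and using (ii), we have

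$$W_{k-1}=\mathbb E_\sigma\big[Q(a,c_z)-Q(a',c_z)\big],\qquad W_k\le V:=\mathbb E_\sigma\big[\sup(a+c_z-\mu)-Q(a',c_z)\big].$$

By (iii), $\mathbb E_zV\le\mathbb E_zW_{k-1}$. By (i) and $0\le c_z\le1$, the variable $V$ lies within 1 of the constant $V_0=\mathbb E_\sigma[\sup(a-\mu)-\sup a']$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E_z\,e^{\lambda W_k}\le e^{\lambda V_0}\big(1+\lambda\,\mathbb E_z(V-V_0)+\lambda^2\big)\le e^{\lambda^2+\lambda\mathbb E_zV}\le e^{\lambda^2+\lambda\mathbb E_zW_{k-1}}\le e^{\lambda^2}\,\mathbb E_z\,e^{\lambda W_{k-1}},$$

where the last step is Jensen's inequality.

Averaging over the other examples and inducting on $k$ gives $\mathbb E\,e^{\lambda W_\ell}\le e^{\lambda^2\ell}$. By Markov's inequality, $P(W_\ell>2\lambda\ell)\le e^{-\lambda^2\ell}=\delta$. ∎

### 3.1 Analysing SVM-2K

Fix $C,D\ge0$. Call a pair $(f_A,f_B)$ admissible if

$$\|\mathbf w_A\|^2+b_A^2\le C^2,\qquad\|\mathbf w_B\|^2+b_B^2\le C^2,\qquad\mathbb E_z|f_A(x)-f_B(x)|\le D,\tag{4}$$

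and let $\mathcal F_{C,D}$ consist of the averages $0.5(f_A+f_B)$ of admissible pairs. The following is the bound of [3].

**Theorem 3.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all admissible pairs the function $f=0.5(f_A+f_B)$ satisfies*

$$P_{(x,y)\sim\mathcal D}\big(\operatorname{sign}(f(x))\ne y\big)\le\frac{0.5}\ell\sum_{i=1}^\ell(\xi_i^A+\xi_i^B)+\hat R_\ell(\mathcal F_{C,D})+3\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{5}$$

*Proof.* The class contains zero and is bounded at each $x$ by the norm constraints, so Theorem 2 applies. A misclassified example has $c_z(f)=0$, so the error is at most $1-\mu(f)$. By convexity of $t\mapsto t_+$,

$$1-c_{z_i}(f)\le(1-y_if(x_i))_+\le0.5(\xi_i^A+\xi_i^B).$$

Substituting both facts into (2) and using $2<3/\sqrt2$ gives (5). ∎

The proof needs no bound or moment condition on the kernels. It applies equally when disagreement is measured on an independent unlabelled sample, as in [13, 15].

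If $D>0$ is to be chosen after seeing the data, the usual correction is available. Apply Theorem 3 at each level $j/\ell$, $j\ge1$, with $\delta/(j(j+1))$ in place of $\delta$. All these bounds hold together with probability at least $1-\delta$, and one may then take $j=\lceil\ell D\rceil$. We do not claim (5) for a data dependent $D$ without this correction.

### 3.2 The empirical version of $\mathcal F_{C,D}$

Write $\mathcal F_S$ for the class displayed in Section 4.1 of [3]. It keeps the norm constraints of (4), restricts the weights to the span of the training features, and replaces the last constraint by

$$\frac1\ell\sum_{i=1}^\ell|f_A(x_i)-f_B(x_i)|\le D_S:=\epsilon+\frac1\ell\sum_{i=1}^\ell\eta_i+\frac{2C}\ell\sqrt{\operatorname{tr}K_A+\operatorname{tr}K_B}+3\sqrt{\frac{\ln(2/\delta)}{2\ell}}.$$

Here $K_A,K_B$ are the kernel matrices and the $\eta_i$ belong to the SVM-2K solution. Classes that depend on the sample are known to need separate treatment [4]. For this one the bound fails.

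**Theorem 4.** *Let $\delta\in(0,1)$, $C=1$ and $\epsilon=0$. There are distributions and feature maps, depending on $\ell$, with the following property. With probability tending to one as $\ell\to\infty$, some member of $\mathcal F_S$ violates (5) with $\mathcal F_S$ in place of $\mathcal F_{C,D}$.*

*Proof.* Let every label be $+1$. Zero weights and $b_A=b_B=1$ give objective value zero, so the SVM-2K solution has all $\eta_i=0$.

*The distribution.* Put $n=\lfloor\ln\ln\ell\rfloor$, $J=\lfloor\ell^{2/3}\rfloor$ and $m=nJ$. Take $J$ disjoint blocks of $n^2$ *rare* points, each point having probability $1/(n\ell)$. Their total mass is $m/\ell$. Let $U$ range over the nonempty sets contained in a single block. There are $N=J(2^{n^2}-1)=\ell^{2/3+o(1)}$ of these. For each $U$ add two *common* points $(U,+)$ and $(U,-)$, and share the remaining mass equally among the common points. Put $\rho=2nN/\ell=\ell^{-1/3+o(1)}$.

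*The views.* A weight vector in view $A$ is $\mathbf w_A=(\alpha,r,s)\in\mathbb R^N\times\mathbb R^2$. Set $v=\sum_U\alpha_U\mathbf 1_U$, a function supported on the rare points, and write $|\cdot|_1,|\cdot|_2$ for the ordinary coordinate norms. Define the Hilbert norm and the feature map by

$$\|\mathbf w_A\|^2=\frac{|v|_2^2}m+\frac{|\alpha|_2^2}{mn}+\frac{r^2+s^2}n,\qquad\langle\mathbf w_A,\phi_A(x)\rangle=\begin{cases}v(x)+r&x\text{ rare},\\ s\pm\rho\alpha_U&x=(U,\pm).\end{cases}$$

View $B$ is defined in the same way with $\alpha$ omitted, and has weights $(r',s')$.

At a rare point, $m/(1+1/n)\le\kappa_A(x,x)\le m+n$. The upper bound is Cauchy–Schwarz, and the lower bound comes from the vector whose only nonzero coordinate is $\alpha_{\{x\}}$. At a common point, $\kappa_A(x,x)\le n+\rho^2mn=\ell^{o(1)}$. Everywhere, $\kappa_B(x,x)=n$.

By Chernoff's bound, with probability tending to one the sample contains $(1+o(1))m$ rare examples and contains each common point $(1+o(1))\ell/(2N)$ times, uniformly over those points. On this event the traces sum to $(1+o(1))m^2$, so

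$$\ell D_S=(2+o(1))m.$$

A weight vector orthogonal to all the training features then has $s=0$ and $\alpha=0$, and hence $r=0$. The same holds in view $B$, so the restriction to the span is vacuous.

*A pair that overfits.* Let $\alpha_U=0.98$ if $U$ is the set of all sampled points of some block, and $\alpha_U=0$ otherwise. Take $r=-0.5$, $r'=0.48$, $s=s'=2$ and $b_A=b_B=0$. Then $\|\mathbf w_A\|^2\le0.98^2+o(1)$ and $\|\mathbf w_B\|^2=o(1)$.

Both views equal $0.48$ at sampled rare points. The total disagreement on the sample therefore comes from the common points, and is $(2+o(1))n|\alpha|_1\le(1.96+o(1))m$. Thus $f\in\mathcal F_S$ for large $\ell$.

Both views exceed 1 at common points, so the slack term in (5) is $(0.52+o(1))m/\ell$. At unsampled rare points $f=-0.01$. The sampled rare points have mass $O(m/(n\ell))$, so the error is $(1-o(1))m/\ell$.

*The complexity.* For an arbitrary pair defining a member of $\mathcal F_S$, put $X=\sum_i\sigma_iv(x_i)$. At each point, $f_A+f_B-v$ is a linear functional of $(\mathbf w_A,b_A,\mathbf w_B,b_B)$ with norm $\ell^{o(1)}$. By Cauchy–Schwarz and the orthogonality of the signs, the expected supremum of its absolute Rademacher sum is at most $\ell^{1/2+o(1)}=o(m)$. Hence

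$$\ell\hat R_\ell(\mathcal F_S)\le\mathbb E_\sigma\sup|X|+o(m),$$

with the supremum over all such pairs. We bound $|X|$ in two ways.

First, on the rare points $f_A-f_B=v+t$ for a constant $t$ with $|t|\le2\sqrt n+2$. The disagreements at $(U,+)$ and $(U,-)$ sum to at least $2\rho|\alpha_U|$. The sample constraint therefore gives

$$\sum_{i:\,x_i\text{ rare}}|v(x_i)+t|+(2-o(1))n|\alpha|_1\le(2+o(1))m.$$

In particular $n|\alpha|_1=O(m)$, and

$$|X|\le2m-2n|\alpha|_1+o(m)+Y_1,\qquad Y_1=(2\sqrt n+2)\Big|\sum_{i:\,x_i\text{ rare}}\sigma_i\Big|.\tag{6}$$

Second, let $n_j$ be the number of examples in block $j$, and call the block bad if more than $0.6n$ of them carry the same sign. If $U$ lies in a block that is not bad, then $|\sum_{i:\,x_i\in U}\sigma_i|\le0.6n$. Applying Cauchy–Schwarz to the bad blocks, with $|v|_2^2\le m$, gives

$$|X|\le0.6n|\alpha|_1+Y_2,\qquad Y_2=\Big(m\sum_{j\text{ bad}}n_j^2\Big)^{1/2}.\tag{7}$$

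Adding $3/13$ of (6) to $10/13$ of (7) eliminates $\alpha$:

$$\sup|X|\le\tfrac6{13}m+o(m)+Y_1+Y_2.$$

Now take unconditional expectations over both the sample and the signs. We have $\mathbb EY_1=O(\sqrt{nm})=o(m)$. The number of examples with a given sign in a given block is binomial with mean $n/2$, so a block is bad with probability $e^{-\Omega(n)}$. Since $\mathbb En_j^4=O(n^4)$, Cauchy–Schwarz gives $\mathbb EY_2^2\le mJ\cdot O(n^2)e^{-\Omega(n)}=o(m^2)$. By Markov's inequality, $\mathbb E_\sigma(Y_1+Y_2)=o(m)$ with probability tending to one.

Finally, the confidence term is $O(\ell^{-1/2})=o(m/\ell)$. For the pair constructed above, the right side of (5) is therefore at most $(0.52+6/13+o(1))m/\ell$, which is below $0.99\,m/\ell$ for large $\ell$. The left side is $(1-o(1))m/\ell$. ∎

## 4 Conclusions

The SVM-2K bound follows from the identity (1) and one pass through the sample. At each step the identity symmetrises one example, removes the clipping from one term, and bounds the range needed for the exponential estimate. Theorem 2 uses nothing specific to two views, so the same proof gives the usual Rademacher margin bound for any pointwise bounded class fixed in advance. Theorem 4 shows that this last condition cannot simply be dropped for SVM-2K.
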